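\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}
\title{On a Short Proof of the Optimal Condition for Robust Generation with Positive-Unlabeled Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Optimal Condition of CNI-CGAN}
\institute{}
\maketitle

\begin{abstract}
When class labels are scarce, a conditional generator can be trained on labels predicted by a Positive-Unlabeled~(PU) classifier. Yu, Sun, Wang, Lin and Zhu introduced the Classifier-Noise-Invariant Conditional GAN~(CNI-CGAN) for this purpose, with a theorem that an optimal generator recovers the true classes up to a permutation preserving the class priors. In this paper, we prove this optimal condition from one conditional probability and a counting step, without matrix algebra. The original statement allows any classifier, but its proof cancels a confusion matrix that may be singular, and the statement is false for classifiers that merely merge true classes. Our proof covers every other classifier, and we give a counterexample for each merging one.

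\keywords{PU Learning \and Robust Generation \and Conditional Independence.}
\end{abstract}

\section{Introduction}

Conditional generative adversarial networks~\cite{goodfellow,mirza} need a label for every training sample, and such labels are expensive. PU learning~\cite{bekker} offers a substitute: a classifier trained on a few positive samples and many unlabeled ones can label the whole dataset. Its predictions contain errors, so a basic question is whether the generator can still learn the true classes.

For labels corrupted by a known class-dependent channel, Thekumparampil et al.~\cite{rcgan} and Kaneko et al.~\cite{kaneko} send the generator's label through the same channel. They recover the clean distribution by inverting the channel matrix, which they assume to be nonsingular. In contrast, the CNI-CGAN of Yu et al.~\cite{yu} estimates the channel by running the PU classifier on generated samples. Their Theorem~1 states that, at the optimum, the matrix relating requested labels to true classes is a permutation, and that the clean joint distribution is learned when this matrix is the identity.

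However, the proof in~\cite{yu}, the only one we know, is indirect. It derives two matrix equations, eliminates one confusion matrix, cancels another, and appeals to the structure of non-negative orthogonal matrices. The cancellation is justified only for an invertible matrix, which the theorem does not assume.

In this paper, we give a direct proof. Firstly, we show that the classifier gives one and the same label to all classes generated from a given input. Then we count the positive entries of the transition matrix. Some restriction on the classifier is unavoidable, since the printed claim fails for a constant classifier, and we show that ours is exactly the necessary one. Finally, we give a short variant for randomized labels and a weaker notion of optimality. The main proof, in Appendix~\ref{app:main}, depends on neither of these complements.

\section{Our Method}

\subsection{Problem Setting}\label{sec:setting}

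We use the setting of~\cite[Section~2.2 and Appendix~A]{yu}. The symbol $\eqd$ denotes equality in distribution.

\smallskip
\noindent\textbf{Data and Classifier.} A real sample $x_r\in\mathbb{R}^d$ belongs to one of $K+1$ classes. Its true label is $y_r=\cO(x_r)$, where $\cO$ is the oracle, and the class priors are $\pi_i=P(y_r=i)>0$. The PU classifier is a measurable map $h:\mathbb{R}^d\to\{1,\dots,K+1\}$; in~\cite{yu} it is the hard label $PU_\theta(x)=\arg\max_i f^i_\theta(x)$. Its confusion matrix is $C_{jc}=P(h(x_r)=c\mid\cO(x_r)=j)$.

\smallskip
\noindent\textbf{Generation.} The generator receives a label $y_g\sim\pi$ and independent noise $z$, and outputs $x_g=G(z,y_g)$. Define
\begin{equation}\label{eq:def}
P^g_{ij}=P(\cO(x_g)=j\mid y_g=i),\qquad
\tilde C_{ic}=P(h(x_g)=c\mid y_g=i).
\end{equation}
The corrupted label $\tilde y$ is drawn from row $y_g$ of $\tilde C$, independently of $z$. Thus \emph{$\tilde y$ and $x_g$ are independent given $y_g$}. As in~\cite{yu}, $G$ is \emph{optimal} when the two pairs shown to the discriminator have the same distribution:
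\begin{equation}\label{eq:opt}
(x_g,\tilde y)\eqd(x_r,h(x_r)).
\end{equation}

\noindent\textbf{Assumptions.} The full statement in~\cite[Appendix~A]{yu} makes three assumptions:
\begin{itemize}
\item[(a)] $h$ does not overfit, in that its confusion matrix is the same on the training distribution and on the population;
\item[(b)] $P(h(x_g)\mid\cO(x_g),y_g)=P(h(x_g)\mid\cO(x_g))$;
\item[(c)] the classes occupy disjoint parts of the sample space.
\end{itemize}
Assumption~(c) is what makes the true label a function $\cO$ of the sample. We do not need~(a).

\subsection{Optimal Condition of CNI-CGAN}

\noindent\textbf{Principle of the Proof.} The label of a real pair is a function of its sample, so optimality forces $\tilde y=h(x_g)$. Given $y_g$, the two sides of this equality are independent. We then use the textbook fact that a random variable independent of itself is constant. Assumption~(b) extends this constant to the whole of each class generated from $y_g$.

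\smallskip
\noindent\textbf{Theoretical Guarantee.} We call $h$ \emph{merging} if it is almost surely constant on every class and two different classes receive the same constant. A classifier is not merging if $C$ is invertible, or just if it predicts each of the $K+1$ labels with positive probability. In binary PU learning, the only merging classifiers are the almost surely constant ones.

\begin{theorem}[Optimal Condition of CNI-CGAN]\label{thm:main}
Assume (b) and (c), and let $G$ be optimal.

\noindent (1) For any classifier that is not merging, $P^g$ is a \textbf{permutation matrix}, and $\pi_i=\pi_j$ whenever $P^g_{ij}=1$.

\noindent (2) For any classifier, if $P^g$ is the \textbf{identity matrix}, then $(x_g,y_g)\eqd(x_r,y_r)$, that is, $p^g(x,y)=p^r(x,y)$.
\end{theorem}
Appendix~\ref{app:main} contains the proof. The exception in~(1) is absent from~\cite{yu}. Proposition~\ref{prop:sharp} shows that it removes only classifiers for which the claim is false.

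\smallskip
\noindent\textbf{Comparison with the Proof in~\cite{yu}.} With $\Pi=\mathrm{diag}(\pi)$, the original proof of~(1) establishes $\Pi C=P^{g\top}\Pi\tilde C$ and $\tilde C=P^gC$. These give $(\Pi-P^{g\top}\Pi P^g)C=0$. It then drops the factor $C$ and deduces the form of $P^g$ from $P^{g\top}\Pi P^g=\Pi$. Our proof needs neither matrix equation, nor the cancellation, nor orthogonality. It does not even use the formula for $\tilde C$ in Eq.~\ref{eq:def}. It therefore applies to any fixed row-stochastic $\tilde C$, including the moving-average estimate used for training in~\cite{yu}. Our proof of~(2) is the original argument in condensed form.

\section{Sharpness and Robustness}

We first show that the hypotheses on $h$ and $G$ cannot be dropped. Next, we relax the meaning of optimality.

\subsection{Necessity of the Assumptions}

In the examples, $x_r$ follows the population distribution, so (a) holds. We specify a generator by its output distribution for each label, since every distribution on $\mathbb{R}^d$ is a measurable image of Gaussian noise.

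\begin{proposition}\label{prop:sharp}
For every data distribution satisfying (c) and every merging classifier, there is an optimal generator satisfying (b) whose $P^g$ is not a permutation matrix.
\end{proposition}
\begin{proof}
Write $h(x_r)=\rho(\cO(x_r))$ almost surely, with $\rho(k)=\rho(l)$ for some $k\ne l$. On input $k$ or $l$, let $G$ sample $x_r$ conditioned on $\cO(x_r)\in\{k,l\}$. On any other input $i$, let it sample $x_r$ conditioned on $\cO(x_r)=i$. Then $x_g\eqd x_r$, and almost surely $h(x_g)=\rho(\cO(x_g))=\rho(y_g)$. The first equality gives~(b). The second makes row $i$ of $\tilde C$ the point mass at $\rho(i)$, so $\tilde y=h(x_g)$ and $G$ is optimal. But $P^g_{kk}=\pi_k/(\pi_k+\pi_l)$ lies strictly between $0$ and $1$. \qed
\end{proof}

\noindent\textbf{The Role of Assumption (b).} This assumption appears in the appendix of~\cite{yu} but not in the statement in the main text, and it is needed. Let $x_r$ be uniform on $[0,1)$, with classes $[0,\frac12)$ and $[\frac12,1)$. For $0<\varepsilon<\frac14$, let $h=1$ on $[\varepsilon,\frac12+\varepsilon)$ and $h=2$ elsewhere. On input $i$, let $G$ sample uniformly from $\{x\in[0,1):h(x)=i\}$. Then $x_g\eqd x_r$ and $\tilde y=y_g=h(x_g)$, so $G$ is optimal. The classifier is not merging, yet $P^g_{11}=1-2\varepsilon$.

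\subsection{Robustness of the Optimal Condition}

The proof of Theorem~\ref{thm:main} exposes how strong the original hypotheses are: Eq.~\ref{eq:opt} and (b) together force $h$ to be constant on every class. A short proof does not depend on this feature. The argument in~\cite{yu} uses only two consequences of Eq.~\ref{eq:opt}, namely
\begin{equation}\label{eq:weak}
x_g\eqd x_r,\qquad (\cO(x_g),\tilde y)\eqd(\cO(x_r),h(x_r)).
\end{equation}
Whatever the classifier, Eq.~\ref{eq:weak} and (b) hold for the ideal generator, which samples class $i$ on input $i$. Under these weaker hypotheses, invertibility of $C$ is still unnecessary.

\begin{proposition}\label{prop:weak}
Allow $h(x)$ to be a random label, drawn with fresh randomness from a distribution depending only on $x$. Assume (b), (c) and Eq.~\ref{eq:weak}. If the rows of $C$ are distinct, then $P^g$ is a permutation matrix, and $\pi_i=\pi_j$ whenever $P^g_{ij}=1$. For any $C$, if $P^g$ is the identity, then $(x_g,y_g)\eqd(x_r,y_r)$.
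\end{proposition}
The proof is in Appendix~\ref{app:weak}. It borrows the classical computation showing that an unbiased Bayes estimate has zero quadratic risk~\cite{bg,bb}.

\section{Discussion and Conclusion}

Our results concern exact equality of distributions, as does the theorem in~\cite{yu}. For a hard classifier that splits a true class, no generator satisfies both Eq.~\ref{eq:opt} and~(b). Proposition~\ref{prop:weak} allows such classifiers, but we make no claim that adversarial training reaches its hypotheses, and we leave this question for future work.

In this paper, we derived the optimal condition of CNI-CGAN from conditional independence and counting. The argument replaces the matrix calculations of the original proof and applies to exactly those classifiers for which the theorem is true.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Optimal $G$.} The real pair in Eq.~\ref{eq:opt} lies on the graph of $h$. Hence optimality gives $x_g\eqd x_r$ and $\tilde y=h(x_g)$ almost surely.

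\paragraph{Proof of (1).} For each $i$, choose a label $c_i$ with $\tilde C_{ic_i}>0$. If $P^g_{ij}>0$, then
\begin{align*}
C_{jc_i}&=P(h(x_g)=c_i\mid\cO(x_g)=j)&&\text{as $x_g\eqd x_r$}\\
&=P(h(x_g)=c_i\mid\cO(x_g)=j,\ y_g=i)&&\text{by (b)}\\
&=P(h(x_g)=c_i\mid\cO(x_g)=j,\ y_g=i,\ \tilde y=c_i)&&\text{as $\tilde y\perp x_g$ given $y_g$}\\
&=1&&\text{as $\tilde y=h(x_g)$},
\end{align*}
where the last conditioning event has probability $\pi_iP^g_{ij}\tilde C_{ic_i}>0$. So \emph{$P^g_{ij}>0$ implies that $h=c_i$ almost surely on class $j$.}

Since $x_g\eqd x_r$, we also have
\begin{equation}\label{eq:prior}
\textstyle\sum_i\pi_iP^g_{ij}=\pi_j>0.
\end{equation}
Thus every column of $P^g$ has a positive entry, and $h$ is almost surely constant on every class. Two positive entries in row $i$ would give two classes the same constant $c_i$, making $h$ merging. So each row has a single positive entry, equal to $1$. These $K+1$ entries meet all $K+1$ columns, so $P^g$ is a permutation matrix. When $P^g_{ij}=1$, Eq.~\ref{eq:prior} reads $\pi_i=\pi_j$.

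\paragraph{Proof of (2).} If $P^g$ is the identity, then $y_g=\cO(x_g)$ almost surely. Hence $(x_g,y_g)=(x_g,\cO(x_g))\eqd(x_r,\cO(x_r))=(x_r,y_r)$. \qed

\section{Proof of Proposition~\ref{prop:weak}}\label{app:weak}

Put $o=\cO(x_g)$. Let $U$ be row $o$ of $C$, and let $V$ be row $y_g$ of $\tilde C$.

By $x_g\eqd x_r$ and (b), the distribution of $h(x_g)$ given $(o,y_g)$ is $U$. Given $y_g$ alone it is $V$, by Eq.~\ref{eq:def}. Hence $\E[U\mid y_g]=V$. Likewise, the distribution of $\tilde y$ given $(o,y_g)$ is $V$ by construction. Given $o$ alone it is $U$, by Eq.~\ref{eq:weak}. Hence $\E[V\mid o]=U$. Therefore
\[
\E\|U\|^2=\E\langle U,V\rangle=\E\|V\|^2,\qquad\text{so}\qquad\E\|U-V\|^2=0.
\]
Thus $P^g_{ij}>0$ implies that row $j$ of $C$ equals row $i$ of $\tilde C$. If the rows of $C$ are distinct, each row of $P^g$ has a single positive entry. Eq.~\ref{eq:prior} used only $x_g\eqd x_r$, so it again shows that $P^g$ is a permutation matrix preserving the priors. The proof of~(2) applies unchanged. \qed

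\end{document}
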